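# The Optimal Order of Convergence with Lazy Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method with one Hessian per $m$ gradients converges locally with order $m+1$ per Hessian. We ask for the highest order that this budget allows. For strongly convex functions with Lipschitz Hessian in dimension $d\ge m$, the answer is

$$\rho_m=\tfrac12\Bigl(m+2+\sqrt{m^2+4m-4}\Bigr).$$

This order is attained by the lazy Cubic Newton method with one repeated step per phase, which keeps its global complexity. No deterministic method does better, even with unlimited memory. The condition $d\ge m$ is sharp. In Hilbert space and for $m\ge2$, the same order is optimal even for analytic functions. Our bounds for Lipschitz Hessians also match when the phases have varying lengths, which lets us optimize the schedule for a given price of the Hessian. A balanced schedule is always optimal, and for uncountably many prices no periodic schedule is.

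## 1 Introduction

**Motivation.** Doikov, Chayti and Jaggi (2023) studied second-order methods that work in *phases*. Each phase evaluates one Hessian and $m$ gradients. They proved global complexity bounds, recommended the choice $m=d$, and showed that near a nondegenerate minimizer each phase multiplies the number of correct digits by $m+1$. (The exponent $\pi(k)$ in their Theorem 5.1 should be read as the number of completed phases, as in its proof.)

Their method discards much information. It forgets old gradients, although their differences describe the curvature. It also computes the Hessian at the point of the next gradient, although the two points could be chosen separately. This suggests a question:

> *What is the highest local order of convergence of any method that uses one Hessian per $m$ gradients?*

We answer it for all $m\le d$, which includes the recommended schedule. Choosing the two points separately raises the order. Beyond that, no quasi-Newton correction, extrapolation or other use of memory helps.

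| Order per phase | Lipschitz derivative | $m=1$ | $m=2$ | $m=3$ | $m=10$ |
|---|---|---|---|---|---|
| Shamanskii; Doikov et al. | second | 2 | 3 | 4 | 11 |
| King–Werner type | third | 2.414 | 3.303 | 4.236 | 11.090 |
| **Algorithm 1** | second | 2 | **3.414** | **4.562** | **11.831** |
| **Best possible**, $d\ge m$ | second | 2 | 3.414 | 4.562 | 11.831 |
| **Best possible**, Hilbert space | all | not determined | 3.414 | 4.562 | 11.831 |

*Table 1. Local orders with one Hessian and $m$ gradients per phase.*

**Related Work.** The order $m+1$ goes back to Traub (1964) and Shamanskii (1967). Brent (1973) optimized a constant phase length against the price of the derivative.

The closest methods to ours are those of King (1972) and Werner (1979). They use the old derivative to predict the next iterate and evaluate the new derivative at the *midpoint* of the predicted step. With one more degree of smoothness, this gives order $1+\sqrt2$. With $m$ gradients per phase, it gives the positive root of $\rho^2=(m+1)\rho+1$ (see Werner, 1981). We borrow their prediction, but evaluate the Hessian at the *endpoint*.

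Limits on the order were studied by Brent, Winograd and Wolfe (1973) and Kung and Traub (1974) in one variable. Woźniakowski (1974) treated operator equations with all derivatives evaluated at common points, and Jankowska (1979) treated multivariate secant methods. The second-order lower bound of Arjevani, Shamir and Shiff (2019) has a doubly logarithmic term, but it does not count gradients and Hessians separately.

Recent work on lazy Hessians mostly concerns global complexity. Adil et al. (2025) and Chen et al. (2025) improved the upper bounds. Wu et al. (2026) and Zhang et al. (2026) obtained matching or nearly matching lower bounds. These results do not determine the local order, and we know of no earlier exact result for this budget with separate evaluation points and unlimited memory.

**Contributions.**

- We give a method of order $\rho_m$ that keeps the global rate of the lazy Cubic Newton method (Section 3). For $m\ge2$, its order exceeds both earlier orders in Table 1.
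- We prove that $\rho_m$ is optimal **if and only if $m\le d$**. In this range, $m+1$ is optimal among methods that take the Hessian and the next gradient at the same point (Section 4).
- We show that, for $m\ge2$, even analyticity does not raise the order in Hilbert space (Theorem 4.4).
- We find an optimal schedule for every price of the Hessian, and show that it cannot always be periodic (Section 5).

**Notation.** Norms are Euclidean, and $B(c,r)$ is an open ball. Let $\mathcal F(\mu,L)$ be the class of twice differentiable functions with

$$\nabla^2f(x)\succeq\mu I,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\qquad\text{for all }x,y,$$

where $\mu,L>0$. The minimizer is $x^\star$.

A *gradient call* returns $f(x)$ and $\nabla f(x)$. A *Hessian call* returns $\nabla^2f(x)$. Phase $t\ge0$ consists of one Hessian call followed by $m_t\ge1$ gradient calls, and it ends with an estimate $\hat x_{t+1}$.

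A *method* is any deterministic rule that chooses the points, the phase lengths and the estimates from all previous answers. It may know $\mu$, $L$ and a bound on $\|x_0-x^\star\|$. It has *order* $\rho$ if, whenever $\|x_0-x^\star\|$ is below a threshold depending only on $\mu,L,d$ and the schedule, we have $\|\hat x_t-x^\star\|\le C\theta^{\rho^t}$ for some $C$ and $\theta<1$.

## 2 Lazy Steps with Look-Ahead

For $M\ge0$, the lazy step of Doikov et al. is

$$T_M(u,z)\in\operatorname*{Argmin}_y\Bigl\{\langle\nabla f(u),y-u\rangle+\tfrac12\langle\nabla^2f(z)(y-u),y-u\rangle+\tfrac M6\|y-u\|^3\Bigr\}.$$

We measure its error by $e(x)=\frac{3L+2M}{2\mu}\|x-x^\star\|$.

**Lemma 2.1.** *Let $f\in\mathcal F(\mu,L)$ and $e(u),e(z)\le1$. Then*

$$e\bigl(T_M(u,z)\bigr)\le e(u)\max\{e(u),e(z)\}.$$

At the end of a phase, the error of the last step is dominated by the old Hessian. So once the new Hessian has been computed, it pays to *repeat that step with the stored gradient*. This needs no oracle call and no additional factorization.

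> **Algorithm 1: Cubic Newton with Look-Ahead Lazy Hessians**
>
> **Input:** $x_0$, $M\ge0$, phase lengths $m_t\ge1$. Set $z_0=u_{0,1}=x_0$.
>
> **For** $t=0,1,\dots$
> 1. Compute $\nabla^2f(z_t)$.
> 2. If $t\ge1$, repeat the last step: $u_{t,1}=T_M(u_{t-1,m_{t-1}},z_t)$.
> 3. For $i=1,\dots,m_t$, compute $\nabla f(u_{t,i})$ and set $u_{t,i+1}=T_M(u_{t,i},z_t)$.
> 4. Set $\hat x_{t+1}=z_{t+1}=u_{t,m_t+1}$.

No gradient is computed at $z_t$ for $t\ge1$.

## 3 Global and Local Convergence Rates

The repeated step preserves the global complexity bound.

**Theorem 3.1.** *Let $f\ge f^\star$ have an $L$-Lipschitz Hessian; it need not be convex. Let $m_t\equiv m$ and $M=40mL$. After $T$ phases with $Tm\ge2$, some gradient point $u$ of Algorithm 1 satisfies*

$$\|\nabla f(u)\|^{3/2}\le\frac{72\sqrt{2M}\,(f(x_0)-f^\star)}{Tm-1}.$$

The local rate is governed by the exponents

$$p_0=q_0=1,\qquad p_{t+1}=q_t+m_tp_t,\qquad q_{t+1}=2(p_{t+1}-p_t). \tag{1}$$

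Equivalently, with $p_{-1}=\frac12$,

$$\boxed{\,p_{t+1}=(m_t+2)\,p_t-2\,p_{t-1}\,} \tag{2}$$

**Theorem 3.2.** *Let $f\in\mathcal F(\mu,L)$, $M\ge0$ and $e(x_0)<1$. For every schedule, Algorithm 1 satisfies*

$$e(\hat x_t)\le e(x_0)^{p_t},\qquad t\ge1.$$

*This also holds in Hilbert space.*

If $m_t\equiv m$, then $p_t=\Theta(\rho_m^t)$, since $\rho_m$ is the larger root of $\rho^2=(m+2)\rho-2$. We have $\rho_1=2$, and $m+1<\rho_m<m+2$ for $m\ge2$. For $m=2$, the exponents are $3,10,34,116,\dots$ in place of $3,9,27,81,\dots$

## 4 Lower Bounds

Our main result shows that the exponents (2) cannot be improved at any phase.

**Theorem 4.1.** *For each $d\ge1$ there is $\theta_d>0$ with the following property. Let $0<\varepsilon\le\frac14$, and take any method on $\mathbb R^d$ whose phase lengths satisfy $1\le m_t\le d$.*

*(a) There is $f\in\mathcal F(\frac12,1)$ with $\nabla^2f\preceq\frac32I$ and $\|x_0-x^\star\|\le\varepsilon$ such that*

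$$\|\hat x_t-x^\star\|\ge(\theta_d\,\varepsilon)^{p_t}\qquad\text{for all }t\ge1.$$

*Here $p_t$ is computed from the phase lengths that the method uses on $f$.*

*(b) Suppose that the first gradient call of every phase is made at the point of its Hessian call. Then the same statement holds with $\prod_{j<t}(m_j+1)$ in place of $p_t$.*

The proof keeps two things hidden. First, a Hessian call cannot see an affine term. If all gradients were taken at distance at least $s$ from the minimizer, such a term can move the minimizer by about $s^2$.

Second, if the Hessian was taken at distance $r$, the curvature near the minimizer remains uncertain by about $r$. At most $d$ gradient points lie in a hyperplane, so they cannot remove this uncertainty. Each gradient therefore gains only a factor of about $r$. Together these two effects give (1).

The argument breaks down at $d+1$ gradients, and so does the conclusion.

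**Proposition 4.2.** *If $m>d$, there is a method with $m_t\equiv m$ and order $\frac12\bigl(m+1+\sqrt{m^2+10m-7}\bigr)>\rho_m$.*

**Corollary 4.3.** *The highest order with one Hessian per $m$ gradients on $\mathbb R^d$ equals $\rho_m$ if and only if $m\le d$.*

The functions in Theorem 4.1 need not have a third derivative at $x^\star$. For $m=1$ this matters, since the King–Werner method has order $1+\sqrt2>\rho_1$ on smoother functions. Once the Hessian is reused, extra smoothness gives no dimension-free gain.

**Theorem 4.4.** *For each $m\ge2$ there is $\theta'_m>0$ with the following property. Let $0<\varepsilon\le\frac14$, and take any method on $\ell_2$ with $m_t\equiv m$. There is a real-analytic $f\in\mathcal F(\frac12,1)$, with bounded derivatives of every order $j\ge2$, such that $\|x_0-x^\star\|\le\varepsilon$ and*

$$\|\hat x_t-x^\star\|\ge(\theta'_m\,\varepsilon)^{p_t}\qquad\text{for all }t\ge1.$$

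*In $\mathbb R^d$, the same holds for $t\le T$ whenever $d\ge(2m+3)T+2$.*

## 5 Optimal Schedules

Let a gradient cost $1$ and a Hessian cost $\kappa>0$. We measure a schedule by the growth of the number of correct digits per unit of cost:

$$\operatorname{eff}_\kappa(m_0,m_1,\dots)=\limsup_{T\to\infty}\frac{\ln p_T}{\sum_{t<T}(m_t+\kappa)}.$$

By Theorems 3.2 and 4.1, no method with $1\le m_t\le d$ is more efficient in the worst case than Algorithm 1 with a maximizing schedule.

For the classical exponents $\prod_t(m_t+1)$, the phases do not interact, so a constant schedule is optimal. In (2) they do interact. Alternating the lengths $2$ and $3$ gives order $8+2\sqrt{15}\approx15.75$ per two phases, whereas $\rho_2\rho_3\approx15.57$.

For real $\nu\ge1$, define the *balanced schedule* with mean $\nu$ by

$$m_t=\lceil(t+1)\nu\rceil-\lceil t\nu\rceil .$$

It is periodic exactly when $\nu$ is rational.

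**Theorem 5.1.** *For every $\kappa>0$, some balanced schedule maximizes $\operatorname{eff}_\kappa$ over all sequences of positive integers. For uncountably many $\kappa\ge1$, every periodic schedule is strictly suboptimal.*

Balanced sequences are known to be extremal in other problems, including queueing (Hajek, 1985), matrix products (Bousch and Mairesse, 2002) and continuants (Ramharter, 2005). Bousch and Mairesse also found parameters with no periodic optimum. Our proof adapts the supermodularity idea behind Hajek's theorem to (2).

## 6 Discussion

**Conclusions.** For $m\le d$, the best order with one Hessian per $m$ gradients is $\rho_m$. It suffices to store the last gradient and the last Hessian. Since $\rho_m<m+2$, everything that can be gained over the classical lazy method is worth less than one extra gradient per phase. If the Hessian routine returns the gradient as well, we count it among the $m$ gradients, and Theorem 4.1(b) shows that the classical order is exactly optimal.

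**Directions for Future Work.** Our lower bounds are for deterministic methods. We have not determined the optimal order for $m>d$, for analytic functions in a fixed dimension, or for analytic functions with $m=1$. In the last case, the inequality (5) used in our construction is no longer available.

## References

- Adil, D., Bullins, B., Sidford, A., Zhang, C. (2025). Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.
- Arjevani, Y., Shamir, O., Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178.
- Bousch, T., Mairesse, J. (2002). Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *J. Amer. Math. Soc.* 15.
- Brent, R. (1973). Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* 10.
- Brent, R., Winograd, S., Wolfe, P. (1973). Optimal iterative processes for root-finding. *Numer. Math.* 20.
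- Carmon, Y., Duchi, J. (2019). Gradient descent finds the cubic-regularized nonconvex Newton step. *SIAM J. Optim.* 29.
- Chen, L., Liu, C., Luo, L., Zhang, J. (2025). Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.
- Doikov, N., Chayti, E. M., Jaggi, M. (2023). Second-order optimization with lazy Hessians. *ICML*. arXiv:2212.00781.
- Hajek, B. (1985). Extremal splittings of point processes. *Math. Oper. Res.* 10.
- Jankowska, J. (1979). Theory of multivariate secant methods. *SIAM J. Numer. Anal.* 16.
- King, R. F. (1972). Tangent methods for nonlinear equations. *Numer. Math.* 18.
- Kung, H. T., Traub, J. F. (1974). Optimal order of one-point and multipoint iteration. *J. ACM* 21.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Nesterov, Y., Polyak, B. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108.
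- Ramharter, G. (2005). Maximal continuants and the Fine–Wilf theorem. *J. Combin. Theory Ser. A* 111.
- Shamanskii, V. (1967). A modification of Newton's method. *Ukrainian Math. J.* 19.
- Sierpiński, W. (1918). Un théorème sur les continus. *Tôhoku Math. J.* 13.
- Traub, J. F. (1964). *Iterative Methods for the Solution of Equations.* Prentice-Hall.
- Werner, W. (1979). Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. *Numer. Math.* 32.
- Werner, W. (1981). Some improvements of classical iterative methods for the solution of nonlinear equations. *Lecture Notes in Math.* 878.
- Wolfe, P. (1959). The secant method for simultaneous nonlinear equations. *Comm. ACM* 2.
- Woźniakowski, H. (1974). Maximal stationary iterative methods for the solution of operator equations. *SIAM J. Numer. Anal.* 11.
- Wu, W., et al. (2026). Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
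- Zhang, X., Chen, L., Liu, C., Zhang, J. (2026). Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.

# Supplementary Material

## A Proofs for Section 2

Let $T=T_M(u,z)$, $H=\nabla^2f(z)$ and $\lambda=\frac M2\|T-u\|$. The optimality conditions for the step are (Nesterov and Polyak, 2006)

$$(H+\lambda I)(T-u)=-\nabla f(u),\qquad H+\lambda I\succeq0. \tag{3}$$

**Proof of Lemma 2.1.** Write $\nabla f(u)=\bar H(u-x^\star)$, where $\bar H$ is the average Hessian on $[x^\star,u]$. Put $D=\max\{\|u-x^\star\|,\|z-x^\star\|\}$. Then $\|H-\bar H\|\le\frac32LD\le\mu$.

By (3), we have $(H+\lambda I)(T-x^\star)=(H-\bar H+\lambda I)(u-x^\star)$. Hence

$$(\mu+\lambda)\|T-x^\star\|\le\bigl(\tfrac32LD+\lambda\bigr)\|u-x^\star\|.$$

In particular $\|T-x^\star\|\le\|u-x^\star\|$, so $\lambda\le MD$. Substituting this bound gives $\mu\|T-x^\star\|\le(\frac32L+M)D\|u-x^\star\|$. ∎

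## B Proofs for Section 3

**Proof of Theorem 3.1.** Theorem 2.1 of Doikov et al. (2023) implies that, for $M\ge L$ and $u^+=T_M(u,z)$,

$$f(u)-f(u^+)\ge\frac{\|\nabla f(u^+)\|^{3/2}}{72\sqrt{2M}}+\frac M{48}\|u^+-u\|^3-\frac{11L^3}{M^2}\|z-u\|^3. \tag{4}$$

Let $v_0=x_0$ and $v_{t+1}=u_{t,m}$. The gradient points form a path. It goes from $v_t$ to $v_{t+1}$ by at most $m$ steps $T_M(\cdot,z_t)$, of total length $l_t$. Put $a_t=\|z_t-v_t\|$ and $b_t=a_t+l_t$. This part of the path lies within distance $b_t$ of $z_t$.

We have $a_0=0$. To bound $a_t$ for $t\ge1$, let $\Omega$ be a cubic model, viewed as a function of the step, with minimizer $s^*$ of length $r$. Expanding and using (3), as in Carmon and Duchi (2019), we get

$$\Omega(s)-\Omega(s^*)=\tfrac12\langle(H+\lambda I)(s-s^*),s-s^*\rangle+\tfrac M{12}(\|s\|-r)^2(r+2\|s\|).$$

Consider the two models at $v_t$ with Hessians taken at $z_{t-1}$ and at $z_t$. Their minimizers have lengths $a_t$ and $r\le l_t$. Evaluate each model at the minimizer of the other and add:

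$$\tfrac M4(a_t-r)^2(a_t+r)\le\tfrac L2\|z_t-z_{t-1}\|(a_t^2+r^2).$$

If $a_t>2r$, this gives $a_t\le\frac{10L}M\|z_t-z_{t-1}\|\le\frac14(a_t+b_{t-1})$, so $a_t\le b_{t-1}/3$. In either case $b_t\le3l_t+b_{t-1}/3$. By Minkowski's inequality, $\sum_{t<T}b_t^3\le(9/2)^3\sum_{t<T}l_t^3$.

Now sum (4) over the $Tm-1$ steps of the path. The last two terms contribute at least

$$\Bigl(\frac M{48m^2}-\frac{11L^3m}{M^2}\Bigl(\frac92\Bigr)^3\Bigr)\sum_{t<T}l_t^3 .$$

This is nonnegative because $40^3>48\cdot11\cdot(9/2)^3$. The claim follows. ∎

**Proof of Theorem 3.2.** Put $\varepsilon=e(x_0)$. We show by induction that

$$e(z_t)\le\varepsilon^{p_t},\qquad e(u_{t,1})\le\varepsilon^{q_t},\qquad q_t\ge p_t.$$

This holds for $t=0$. If it holds for $t$, Lemma 2.1 gives $e(u_{t,i})\le\varepsilon^{q_t+(i-1)p_t}$ for $i\le m_t+1$. Thus $e(z_{t+1})\le\varepsilon^{p_{t+1}}$ and $e(u_{t,m_t})\le\varepsilon^{p_{t+1}-p_t}$.

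Applying the lemma to the repeated step gives $e(u_{t+1,1})\le\varepsilon^{q_{t+1}}$. Finally, $p_{t+1}\ge2p_t$ implies $q_{t+1}\ge p_{t+1}$. ∎

## C Proofs for Section 4

Both lower bounds use a resisting oracle in the sense of Nemirovski and Yudin (1983): we modify the function during the run without changing any earlier answer. We take $x_0=0$.

### C.1 Proof of Theorem 4.1

Fix a smooth function $\chi$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. By the product rule, there is a constant $C$ such that, for all $c$, $r>0$, vectors $w$, symmetric matrices $E$ and points $\bar u\in B(c,r)$:

- the third derivative of $\chi(\frac{x-c}r)\langle w,x-c\rangle$ has norm at most $C\|w\|/r^2$;
- the third derivative of $\frac12\chi(\frac{x-c}r)\langle E(x-\bar u),x-\bar u\rangle$ has norm at most $C\|E\|/r$.

Both third derivatives vanish outside the shell $r/2<\|x-c\|<r$. Set $\eta=\min\{\frac1{80},\frac1{16Cd}\}$.

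**The invariant.** Suppose the method has announced its Hessian point $z_t$ and, if $t\ge1$, its estimate $\hat x_t$. We maintain a smooth function $f_t$, consistent with all earlier answers, a point $c_t$, and radii $r_t,s_t$ such that:

1. $f_t$ is quadratic on $B(c_t,s_t)$, and $\nabla f_t(c_t)=0$.
2. No earlier call lies in $B(c_t,s_t)$, and $z_t,\hat x_t\notin B(c_t,r_t)$.
3. $\|\nabla^3f_t\|\le1$ everywhere.
4. $20\eta s_t^2\le r_t\le s_t/4$.

Initially take $s_0=\sqrt\varepsilon$ and $r_0=\varepsilon/4$. Choose $c_0$ with $\|c_0\|=r_0$ and $\|z_0-c_0\|\ge r_0$, and put $f_0=\frac12\|x-c_0\|^2$.

All modifications will vanish outside $B(c_0,s_0)$, and $s_0\le\frac12$. Hence the bound in item 3 implies $\frac12I\preceq\nabla^2f\preceq\frac32I$ for every function in the construction.

**One phase.** We drop the index $t$ from $c,r,s$. Answer the Hessian call using $f_t$. Choose $\sigma\in\{s,s/2\}$ so that $z_t$ is outside the shell $\sigma/2<\|x-c\|<\sigma$. This is possible because the two shells are disjoint. Note that $r\le\sigma/2$. Put

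$$\delta_j=\eta s^2(\eta r)^{j-1},\qquad j\ge1.$$

Let $u_1,\dots,u_k$ be the gradient points of this phase, where $k\le d$. They are revealed one at a time, and we need not know $k$ in advance. Set $\bar u_i=u_i$ if $u_i\in B(c,r)$, and $\bar u_i=c$ otherwise. Let

$$W_j=\operatorname{span}\{\bar u_i-\bar u_1:i\le j\},\qquad W_0=\{0\}.$$

Then $\dim W_j\le d-1$ for all $j\le k$.

We make $k+1$ modifications. For $j\le k$, modification $j$ takes place after $u_j$ is announced and before it is answered. Modification $k+1$ takes place after $z_{t+1}$ and $\hat x_{t+1}$ are announced. The function will remain quadratic on $B(c,r/2)$. Let $y_j$ be its minimizer after modification $j$, with $y_0=c$.

*Choosing the new minimizer.* Pick a unit vector $n_j\perp W_{\min\{j,k\}}$. Let $A$ be the current Hessian on $B(c,r/2)$. Consider the three candidates

$$y_j=y_{j-1}+A^{-1}w_j,\qquad w_j\in\{-4\delta_jn_j,\;0,\;4\delta_jn_j\}.$$

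Their coordinates along $n_j$ are at least $2\delta_j$ apart. So, given any two real numbers, some candidate has its coordinate at distance at least $\delta_j$ from both. We can therefore ensure that

$$|\langle n_j,y_j-\bar u_1\rangle|\ge\delta_j\quad(j\le k),\qquad z_{t+1},\hat x_{t+1}\notin B(y_{k+1},\delta_{k+1}).$$

Also $\|y_j-y_{j-1}\|\le8\delta_j$. Thus $\|y_j-c\|\le9\delta_1<r/2$ by item 4.

*Moving the minimizer for $j=1$.* Add

$$-\chi\bigl(\tfrac{x-c}\sigma\bigr)\langle w_1,x-c\rangle .$$

This makes the gradient vanish at $y_1$. It does not affect the calls of earlier phases. Its Hessian at $z_t$ is zero by the choice of $\sigma$.

*Moving the minimizer for $j\ge2$.* Let $P$ be the orthogonal projector onto $W_{j-1}^\perp$, and put $v=P(y_j-\bar u_1)$. Both $n_{j-1}$ and $w_j$ lie in the range of $P$. In particular,

$$\|v\|\ge\delta_{j-1}-8\delta_j\ge\delta_{j-1}/2.$$

There is a symmetric matrix $E=PEP$ with

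$$Ev=-w_j,\qquad \|E\|=\|w_j\|/\|v\|\le8\eta r.$$

Indeed, on the range of $P$ we can take a multiple of a reflection or of the identity. Add

$$\tfrac12\chi\bigl(\tfrac{x-c}r\bigr)\langle E(x-\bar u_1),x-\bar u_1\rangle .$$

The gradient at $y_j$ becomes $w_j+Ev=0$.

The added term vanishes with all its derivatives outside $B(c,r)$. The only answered calls inside this ball are gradient calls at points $u_i$ with $i<j$. There $E(u_i-\bar u_1)=0$, so the added term and its gradient vanish. All answers are preserved.

*Smoothness.* The two shells used above are disjoint, and they lie where $f_t$ is quadratic. The new third derivative is at most $16C\eta\le1$ on the outer shell and at most $8Cd\eta\le1$ on the inner one. Thus item 3 holds after every modification.

**The next phase.** Let $f_{t+1}$ be the resulting function, and set

$$c_{t+1}=y_{k+1},\qquad s_{t+1}=\delta_k/2,\qquad r_{t+1}=\delta_{k+1}=2\eta r\,s_{t+1}.$$

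Since $10\delta_1\le r/2$, we have $B(c_{t+1},s_{t+1})\subset B(c,r/2)$. This gives item 1, and it excludes from the new ball all calls made outside $B(c,r)$.

Each remaining $u_i$ satisfies $|\langle n_k,y_k-u_i\rangle|\ge\delta_k$, because $n_k\perp W_k$. Hence $\|c_{t+1}-u_i\|\ge\delta_k-8\delta_{k+1}\ge s_{t+1}$, which gives item 2. Item 4 follows from $s_{t+1}\le r/40$ and $2\eta r\le\frac14$.

**The limit.** The balls $B(c_t,s_t)$ are nested, and their radii tend to zero. For $t'>t$, the difference $f_{t'}-f_t$ vanishes outside $B(c_t,s_t)$ and has third derivative at most $2$. Its $C^2$ norm is therefore $O(s_t)$.

So $f_t$ converges in $C^2$ to a function $f\in\mathcal F(\frac12,1)$ that is consistent with every answer. Its minimizer is $x^\star=\lim c_t$, and $\|x^\star-c_t\|\le r_t/2$. Hence $\|x^\star\|\le\varepsilon$ and $\|\hat x_t-x^\star\|\ge r_t/2$.

Put $S_t=\eta s_t/2$ and $R_t=\eta r_t$. Then

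$$S_{t+1}=S_t^2R_t^{m_t-1},\qquad R_{t+1}\ge S_t^2R_t^{m_t}.$$

For $\alpha=\eta^2\varepsilon/4$, we have $S_0^2=\alpha$ and $R_0\ge\alpha$. Induction with (1) gives $S_t^2\ge\alpha^{q_t}$ and $R_t\ge\alpha^{p_t}$. Since $r_t/2\ge R_t$, part (a) holds with $\theta_d=\eta^2/4$.

**Part (b).** Answer both calls at $z_t$ using $f_t$. The ball $B(c_t,r_t)$ then contains no call, and $f_t$ is quadratic on it. Run the phase above with $(s,r)=(r_t,r_t/4)$, which satisfies item 4, for the remaining $k=m_t-1$ gradient calls. If $k=0$, only the affine modification is made.

Set $c_{t+1}=y_{k+1}$ and $r_{t+1}=\delta_{k+1}$. As before, $B(c_{t+1},r_{t+1})\subset B(c_t,r/2)$, and this ball contains no earlier call, nor $z_{t+1}$ or $\hat x_{t+1}$. Now

$$\eta r_{t+1}/4\ge(\eta r_t/4)^{m_t+1},\qquad \eta r_0/4\ge\theta_d\,\varepsilon.$$

The same passage to the limit proves (b). ∎

### C.2 Proof of Proposition 4.2

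We modify Algorithm 1 with $M=0$ so that each phase ends with a multipoint secant step (Wolfe, 1959). Put $K=4\sqrt d$ and $\Gamma=4(K+1)^2L/\mu$. Write $y_i$ for the iterates of a phase, and $u_i$ for the points at which gradients are computed.

Suppose that the phase starts with

$$\Gamma\|z-x^\star\|\le2^{-p},\qquad \Gamma\|y_1-x^\star\|\le2^{-q},$$

for known $q\ge p$. Initially this holds with $p=q=1$, provided that $\|x_0-x^\star\|\le1/(2\Gamma)$.

Let $\delta_i=2^{-q-(i-1)p}/\Gamma$. For $i\le d$, take $u_i=y_i+K\delta_i\mathbf e_i$, where $\mathbf e_i$ is the $i$th basis vector. For $i>d$, take $u_i=y_i$. Set $y_{i+1}=T_0(u_i,z)$ for $i<m$. By Lemma 2.1 and induction, $\|y_i-x^\star\|\le\delta_i$.

The matrix with columns $(u_i-u_m)/(K\delta_i)$, $i\le d$, is within $2\sqrt d/K=\frac12$ of the identity. Hence the equations

$$Q(u_i-u_m)=\nabla f(u_i)-\nabla f(u_m),\qquad i\le d,$$

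define a matrix $Q$, and

$$\|Q-\nabla^2f(x^\star)\|\le K(K+1)L\delta_1\le\mu/4.$$

Take $z^+=u_m-Q^{-1}\nabla f(u_m)$ as the estimate and as the next Hessian point. Then $\|z^+-x^\star\|\le\Gamma\delta_1\delta_m$. The repeated step $T_0(u_m,z^+)$ has error at most $\Gamma\delta_m^2$. So the next phase starts with

$$p^+=2q+(m-1)p,\qquad q^+=2q+2(m-1)p\ge p^+.$$

This recursion has a positive matrix with characteristic polynomial $\rho^2-(m+1)\rho-2(m-1)$. Its larger root is the claimed order. At $\rho_m$ the polynomial equals $\rho_m-2m$, which is negative for $m\ge2$. So this root exceeds $\rho_m$. ∎

### C.3 Proof of Theorem 4.4

**The functions.** Number all calls by $k=1,2,\dots$ When the point of call $k$ is announced, choose a unit vector $n_k$ orthogonal to $n_1,\dots,n_{k-1}$, to the points of calls $1,\dots,k$, and to all estimates announced so far. Put

$$X_k(x)=\sin\langle n_k,x\rangle.$$

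Then $X_k$ and $\nabla^2X_k$ vanish at the points of calls $1,\dots,k$.

For a polynomial $\varphi$ in the $X_j$, let $|\varphi|_\infty$ be its maximal modulus when the variables range over the complex disc of radius $2$. Since $|\sin w|\le2$ for $|\operatorname{Im}w|\le1$, Cauchy's estimate gives $\|\nabla^j\varphi(x)\|\le j!\,|\varphi|_\infty$ for all real $x$.

We answer call $k$ using

$$f_k(x)=\tfrac12\|x\|^2-\sum_{j\le k}\gamma^jX_j\varphi_j .$$

Here $\gamma>0$ is a small absolute constant, and $\varphi_j$ is a polynomial in $X_1,\dots,X_{j-1}$ with $|\varphi_j|_\infty\le20$.

The series converges uniformly on the complex tube $\|\operatorname{Im}x\|\le1$. So the limit $f$ is real-analytic, with bounded derivatives of every order $j\ge2$. For small $\gamma$, all $f_k$ and $f$ have Hessian within $\frac14$ of $I$ and third derivative at most $1$.

Call $\varphi_{k+1}$ *admissible* if, among the first $k$ calls, it vanishes at every gradient point and its gradient vanishes at every Hessian point. By the product rule, the term $X_{k+1}\varphi_{k+1}$ then changes none of the first $k$ answers.

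**The minimizers.** Let $y_k$ minimize $f_k$, with $y_0=0$. It lies in the span of $n_1,\dots,n_k$. Put $\omega_k=\gamma^k\varphi_k(y_{k-1})$. Then $\nabla f_k(y_{k-1})=-\omega_kn_k$, so

$$y_k-y_{k-1}=\omega_kA^{-1}n_k$$

for some operator $\frac34I\preceq A\preceq\frac54I$.

We also maintain a *marker* $Z$. This is a polynomial with $|Z|_\infty\le1$ that vanishes at all Hessian points so far. It is replaced after each Hessian call. We will ensure the following:

- **(P1)** $0<|\omega_{k+1}|\le|\omega_k|/100$.
- **(P2)** If the marker $Z$ is introduced after call $k$, then $|\omega_{k+1}|\le|Z(y_k)|/100$.

As long as these hold, $\|y_l-y_k\|\le2|\omega_{k+1}|$ for $l\ge k$. Consequently,

$$\frac{|X_k(y_l)|}{|\omega_k|}\in\Bigl[\frac12,2\Bigr],\qquad \frac{|Z(y_l)|}{|Z(y_k)|}\in\Bigl[\frac12,2\Bigr],$$

where $Z$ is the marker in (P2). Below, $\asymp$ denotes equality up to absolute factors that do not depend on $\gamma$.

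**The first call.** Take the constants $\varphi_1=\varphi_2=\varepsilon$ and the marker $Z=X_1/2$. Call $1$ is a Hessian call, so $\varphi_2$ is admissible. Properties (P1) and (P2) hold for small $\gamma$.

**After a gradient call $k$.** Take $\varphi_{k+1}=X_kZ$. It is admissible, because $X_k$ vanishes at all points so far and $Z$ vanishes at the Hessian points. Property (P1) follows from $|\omega_{k+1}|\le2\gamma|\omega_k|$.

**After a Hessian call $k>1$ at a point $z$.** Let $Z$ be the old marker and $X=X_{k-1}$. The function $X$ vanishes at the points of all calls before $k$. Put $\xi=X(y_k)$ and $\zeta=Z(y_k)$. The previous rule gives $|\omega_k|\asymp\gamma^k|\xi\zeta|$.

The marker $Z$ was introduced after call $j=k-m-1$. Since $m\ge2$, we have $k-1\ge j+2$. Using (P1) and (P2),

$$|\xi|\le2|\omega_{j+2}|\le4\gamma|\omega_{j+1}|\,|Z(y_{j+1})|=O(\gamma)\,\zeta^2 .$$

Thus, for small $\gamma$,

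$$|\xi|\le\zeta^2\le|\zeta|. \tag{5}$$

Put $a=Z(z)/\zeta$ and $b=X(z)/\xi$. These ratios show how closely $z$ resembles the current minimizer.

*Case 1: $|a-1|\le\frac1{100}$ and $|b-1|\le\frac1{10}$.* Take

$$\psi=1-\Bigl(1-\frac Z{a\zeta}\Bigr)^2,\qquad\varphi_{k+1}=X\,(2b\xi\psi-X),\qquad Z^{\rm new}=X_k/2.$$

By (5), we have $|\xi\psi|_\infty\le3.1$, so $|\varphi_{k+1}|_\infty\le20$. Admissibility follows from three observations:

- At gradient points, $X=0$.
- At earlier Hessian points, $X=\psi=0$.
- At $z$, we have $\psi=1$, $\nabla\psi=0$ and $X=b\xi$, so $\nabla\varphi_{k+1}(z)=0$.

Moreover $\psi(y_k)\in[0.99,1]$, so $|\omega_{k+1}|\asymp\gamma^{k+1}\xi^2=O(\gamma)|\omega_k|$. This gives (P1) and (P2).

*Case 2: all other $a,b$.* If $|a-1|>\frac1{100}$, take

$$Z^{\rm new}=\tfrac12Z\,(Z-Z(z)).$$

By (5), $|Z^{\rm new}(y_k)|\ge\zeta^2/200\ge|\xi|/200$.

Otherwise $|a-1|\le\frac1{100}$ and $|a-b|\ge0.09$. Take

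$$Z^{\rm new}=\frac{Z(z)X-X(z)Z}{2|Z(z)|+|X(z)|}.$$

Again by (5),

$$|Z^{\rm new}(y_k)|\ge\frac{|\xi|\,|a-b|}{2|a|+|b|}\ge\frac{|\xi|}{200}.$$

In both situations $Z^{\rm new}$ is a marker. Take $\varphi_{k+1}=X_kZ^{\rm new}$. It is admissible for the same reason as after a gradient call, and (P1) and (P2) hold for small $\gamma$.

**Counting digits.** At the Hessian call $k$ that opens phase $t\ge1$, put $G_t=\ln(1/|\xi|)$ and $H_t=\ln(1/|\zeta|)$. In the following relations we omit additive terms $O(t)$, whose constants depend only on $m$. We have $\ln(1/|\omega_k|)=G_t+H_t$, and

$$\begin{aligned}
\text{Case 1:}\quad&H_{t+1}=G_t+H_t,& G_{t+1}&=2G_t+(m-1)H_{t+1};\\
\text{Case 2:}\quad&H_{t+1}\le G_t,& G_{t+1}&=G_t+H_t+mH_{t+1}.
\end{aligned}$$

Since $m\ge2$, both cases give

$$\begin{pmatrix}G_{t+1}\\H_{t+1}\end{pmatrix}\le\begin{pmatrix}m+1&m-1\\1&1\end{pmatrix}\begin{pmatrix}G_t\\H_t\end{pmatrix}+O(t),\qquad \begin{pmatrix}G_1\\H_1\end{pmatrix}=\begin{pmatrix}m\\1\end{pmatrix}\ln\frac1\varepsilon+O(1).$$

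Without the error terms, this recursion is solved by $(p_t-p_{t-1},\,p_{t-1})\ln(1/\varepsilon)$. The matrix is positive with leading eigenvalue $\rho_m$. So the error terms contribute $\sum_{j\le t}O(j)\rho_m^{t-j}=O(p_t)$, and

$$\ln(1/|\omega_k|)\le p_t\bigl(\ln(1/\varepsilon)+O(1)\bigr).$$

Finally, $x^\star=\lim y_l$ satisfies $\|x^\star\|\le2|\omega_1|\le\varepsilon$. Since $n_k\perp\hat x_t$,

$$\|\hat x_t-x^\star\|\ge|\langle n_k,x^\star\rangle|\ge|\omega_k|/2.$$

This proves the bound in $\ell_2$.

In $\mathbb R^d$, stop at $k=(m+1)T+1$ and take $f=f_k$. Each $n_j$ must satisfy at most $2k-1+T$ linear conditions, so $d\ge(2m+3)T+2$ suffices. ∎

## D Proofs for Section 5

**Proof of Theorem 5.1.**

*Step 1: reduction to periodic schedules.* The ratios $x_t=p_t/p_{t-1}$ satisfy

$$x_0=2,\qquad x_{t+1}=R_{m_t}(x_t),\qquad R_m(x)=m+2-2/x.$$

Also $\ln p_T=\sum_{t=1}^T\ln x_t$. The map $R_m$ sends $[2,\infty]$ to $[m+1,m+2]$. It is strictly increasing, and it is $\frac12$-Lipschitz on $[2,\infty)$. Hence replacing $x_0$ by any value in $[2,\infty]$ changes the sum by at most $1$.

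For a finite word $w=(m_0,\dots,m_{T-1})$, let $\Psi(w)$ be this sum when $x_0$ is the fixed point of the composed map. Then $e^{\Psi(w)}\ge2^T$ is an eigenvalue of the corresponding product of the matrices

$$\begin{pmatrix}m_t+2&-2\\1&0\end{pmatrix}.$$

The determinant of the product is $2^T$, so this is its simple leading eigenvalue.

The schedule with period $w$ has efficiency $\Psi(w)/\sum_{t<T}(m_t+\kappa)$. Since $\ln p_T\le\Psi(w)+1$, the supremum of the efficiency over all schedules equals the supremum over periodic ones.

*Step 2: supermodularity.* Allow real $m_t\ge1$. Let $J$ be the tridiagonal matrix with diagonal entries $m_0+2,\dots,m_{T-1}+2$ and off-diagonal entries $\sqrt2$. With $x_0=\infty$, the sum above equals $\ln\det J$.

Let $D_a$ be the principal minor on the indices below $a$, and let $D'_b$ be the principal minor on the indices above $b$. Empty minors equal $1$. For $a\le b$, Cramer's rule gives

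$$\frac{\partial^2\ln\det J}{\partial m_a\partial m_b}=-(J^{-1})_{ab}^2=-\alpha_a\beta_b,\qquad\alpha_a=\frac{D_a^2}{2^a},\quad\beta_b=\frac{2^b(D'_b)^2}{(\det J)^2}.$$

Each added index at least doubles these minors. So $\alpha_a$ increases and $\beta_b$ decreases. Put $\alpha_{-1}=\beta_T=0$.

Write $m_t=S_{t+1}-S_t$ and $\Lambda(S)=\ln\det J$. For $i<j$,

$$\frac{\partial^2\Lambda}{\partial S_i\partial S_j}=(\alpha_i-\alpha_{i-1})(\beta_{j-1}-\beta_j)\ge0.$$

The domain $\{S:S_{t+1}-S_t\ge1\}$ is convex and closed under the pointwise minimum $\wedge$ and maximum $\vee$. The vectors $S-S\wedge S'$ and $S'-S\wedge S'$ are nonnegative and have disjoint supports. Integrating over the parallelogram that they span at $S\wedge S'$ gives

$$\Lambda(S\wedge S')+\Lambda(S\vee S')\ge\Lambda(S)+\Lambda(S').$$

*Step 3: balanced schedules are best for each rational mean.* Fix integers $N\ge T\ge1$, and let $\nu=N/T$. Consider the strictly increasing integer sequences $(S_t)_{t\in\mathbb Z}$ with $S_{t+T}=S_t+N$. By Step 1, the value of $\Psi$ on one period is $\lim_n\frac1n\Lambda(S_0,\dots,S_{nT})$.

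There are finitely many patterns of increments, so $\Psi$ has a maximizer $S$. By Step 2, the minimum of two maximizers is a maximizer. Shifting the index or adding an integer also preserves maximizers. Therefore

$$S^*_t=\min_{k\in\mathbb Z}\bigl(S_{t+k}+\lceil-k\nu\rceil\bigr)=\lceil t\nu+\vartheta\rceil,\qquad\vartheta=\min_j(S_j-j\nu),$$

is a maximizer. Only finitely many sequences enter this minimum, since the expression is $T$-periodic in $k$. The increments of $S^*$ are a shift of the balanced schedule with mean $\nu$.

*Step 4: the maximum is attained.* For the balanced schedule with any mean $\nu\ge1$, we claim that $\lambda(\nu)=\lim_T\frac1T\ln p_T$ exists and is continuous in $\nu$.

Indeed, $\ln x_t$ is determined within $2^{-n}$ by the preceding $n$ phase lengths. The frequency of a given block of $n$ lengths is the measure of the set of $\vartheta\in[0,1)$ for which $(\lceil t\nu+\vartheta\rceil)_{t=0}^n$ has these increments. This follows from periodicity for rational $\nu$, and from equidistribution otherwise. That measure is continuous in $\nu$, which proves the claim.

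We also have $\ln\nu\le\lambda(\nu)\le\ln(\nu+3)$. So $\lambda(\nu)/(\nu+\kappa)$ attains its maximum on $[1,\infty)$. By Steps 1 and 3, this maximum is the best efficiency of any schedule.

*Step 5: two rational means cannot both be optimal.* Let $\nu>\nu'$ be rational. Extend their balanced schedules to $t\in\mathbb Z$, and let $w,w'$ be their periods starting at $t=0$. For $\nu$, define the continued fractions

$$x=R_{m_{-1}}\circ R_{m_{-2}}\circ\cdots,\qquad\tilde x=R_{m_0}\circ R_{m_1}\circ\cdots,$$

and put $y=2/\tilde x\le1$. Define $x',\tilde x',y'$ in the same way for $\nu'$.

A continued fraction with first letter $m$ lies in $[m+1,m+2)$. Hence these fractions are ordered lexicographically by their letters. The forward and backward partial sums of the balanced schedule are $\lceil t\nu\rceil$ and $\lfloor t\nu\rfloor$. They are at least those for $\nu'$, and eventually larger. Thus $x>x'$ and $y<y'$.

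Direct multiplication shows that the matrix of $w$ has leading right eigenvector $(x,1)^\top$ and leading left eigenvector $(1,-y)$. Its normalized powers converge to the corresponding rank-one projector $\Pi$. Define $\Pi'$ likewise. Then, as $n\to\infty$,

$$e^{\Psi(w^nw'^n)-n\Psi(w)-n\Psi(w')}\longrightarrow\operatorname{tr}(\Pi'\Pi)=1+\frac{(x-x')(y'-y)}{(x-y)(x'-y')}>1.$$

Costs add under concatenation. So if $w$ and $w'$ were both optimal at the same price, the period $w^nw'^n$ would be strictly better for large $n$. This is a contradiction.

*Step 6: prices with no periodic optimum.* For rational $\nu\ge1$, let $I_\nu$ be the set of $\kappa\ge1$ such that

$$\lambda(\nu)(\nu'+\kappa)\ge\lambda(\nu')(\nu+\kappa)\qquad\text{for all }\nu'\ge1.$$

Each $I_\nu$ is closed. It is bounded, because $\lambda$ is unbounded. These sets are pairwise disjoint by Step 5. By Step 3, every price $\kappa\ge1$ with a periodic optimum lies in one of them.

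Suppose that only countably many prices $\kappa\ge1$ lie outside their union. Adding these prices as singletons, we obtain a partition of $[1,\infty)$ into countably many bounded closed sets. A sufficiently long compact interval meets at least two of them. This contradicts the theorem of Sierpiński (1918): a compact interval cannot be partitioned into countably many closed sets of which at least two are nonempty. ∎
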